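# Trading Local Passes for Weight Bits in Federated Learning: A Square-Root Law and the Minimum Service Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device in federated learning (FL) can spend its computing time on more gradient passes or on more bits per weight. We determine the rate at which one substitutes for the other, for analytic losses in high dimension. For large $q$, $H$ passes at uniformly quantized $q$-bit weights determine the gradient at a prescribed model to $\Theta(q\sqrt H)$ bits. An explicit scheme attains this, and no adaptive randomized method is asymptotically better by more than a factor of two. The square root is a property of uniform quantization: the best $q$-bit format yields $(1+o(1))\,qH/\ln H$ bits. We then minimize the service delay of training a strongly convex model to accuracy $2^{-B}$, when the delay of a pass is linear in a fixed bit-width. Up to a factor $O(\sqrt{\log B})$, the optimal bit-width is $\sqrt B$ and the minimum delay is $B^{3/2}$. Gradient descent with directly rounded weights uses $\Theta(B)$ bits and has delay $\Theta(B^2)$.

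## I. Introduction

Weight quantization shortens on-device training because a pass through a low-precision model is cheaper. Chen et al. [1] model this effect by charging $H(\beta^1q+\beta^0)$ for $H$ local passes at $q$-bit weights. They add the upload time and choose $H$, $q$ and the gradient precision to minimize the resulting service delay, subject to a convergence bound.

In their bound, weight quantization produces an error floor proportional to $2^{-q}$, and further passes do not lower it. Other analyses for non-quadratic losses also have floors that are fixed powers of $2^{-q}$ [2]–[5]. These guarantees require $\Omega(B)$ bits per weight for accuracy $2^{-B}$. The delay model, however, essentially charges only for the product $Hq$. This raises a question: *how many weight bits can additional passes replace?*

Two simple cases suggest very different answers. Averaging $H$ independent stochastic roundings adds about $\frac12\log_2H$ bits. For a quadratic loss, one can split the model into digits and use linearity to obtain about $Hq$ bits. For general analytic losses the answer lies strictly between these, and it depends on the number format. Our contributions are the following.

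- We prove that $H$ passes multiply the precision of a uniform quantizer by $\Theta(\sqrt H)$. The converse is non-asymptotic and allows every pass to choose its own scale and offset, so it covers the quantizer of [1].
- We prove that the best multiplier over all formats, including vector codebooks, is asymptotic to $H/\ln H$. A scalar format attains it.
- We determine the optimal fixed bit-width and the minimum service delay for strongly convex analytic FL, up to a factor $O(\sqrt{\log B})$. The lower bound applies to all algorithms.

Section II gives the model. Section III presents the two exchange rates, and Section IV applies the first to the service delay. Section V discusses related work, and Section VI concludes. All proofs are in the Appendix.

## II. Federated Learning with Quantized Weights

### A. Losses, formats and passes

An edge server and $N$ devices minimize $F=\sum_{n=1}^Np_nF_n$ over models in $\mathbb R^d$, where $p_n\ge0$ and $\sum_np_n=1$. Norms are Euclidean, and $\log$ has base 2. We write $\mathbb B_r$ for the closed real ball of radius $r$ about the origin, and $\mathbb D=\{w\in\mathbb C^d:\|w\|\le4\}$.

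**Assumption 1.** Each $F_n$ belongs to the class $\mathcal F$ of real functions whose gradient extends holomorphically to a neighborhood of $\mathbb D$ and has norm at most 1 on $\mathbb D$.

This is stronger than the smoothness assumed in [1]. Some strengthening is needed, since a merely smooth loss can hide a bump between the points of a grid.

**Definition 1 (Formats and passes).** A *format* is a set $\mathcal C\subset\mathbb R^d$. A *pass* on a loss $f$ selects $z\in\mathcal C\cap\mathbb B_4$ and returns $f(z)$ and $\nabla f(z)$. The *uniform $q$-bit format* is
$$\mathcal U_q=\{o\mathbf 1+\Delta a:\ o,\Delta\in\mathbb R,\ a\in\{0,\dots,2^q-1\}^d\}.$$
A *general $q$-bit format* is any set of at most $2^{qd}$ points.

**Definition 2 (Attainable precision).** $B(\mathcal C,H)$ is the supremum of all $B$ for which some method with $H$ passes estimates $\nabla f(x)$ within $2^{-B}$, with probability at least $1/2$, for every given $x\in\mathbb B_1$ and every unknown $f\in\mathcal F$. Methods may be adaptive, randomized and nonlinear.

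We write $B_{\rm uni}(H,q)=B(\mathcal U_q,H)$, and $B_{\rm opt}(H,q)$ for the supremum of $B(\mathcal C,H)$ over general $q$-bit formats.

### B. The service delay

Device $n$ uses the format $\mathcal U_{q_n}$ throughout training. In round $j$ it makes $H_{j,n}$ passes and uploads $q^g_{j,n}$ bits per coordinate. With the per-round delay of [1], the service delay is
$$T_{tot}=\sum_j\max_n\left\{H_{j,n}(\beta_n^1q_n+\beta_n^0)+u_n^1q^g_{j,n}+u_n^2\right\},\tag{1}$$
where the coefficients are fixed positive constants.

As in the analysis of [1], a pass is exact once its weights have been quantized, and broadcasting and server computation are free. We also do not charge for linear combinations of returned gradients. Thus (1) prices weight bits and uploaded bits, but not the precision of activations or accumulators.

## III. The Exchange Rate Between Passes and Bits

### A. Uniform quantization

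Algorithm 1 reads the digits of the model as the coefficients of a polynomial curve. At integer arguments the curve lies on the quantization grid. At one fractional argument it is extremely close to the model.

> **Algorithm 1: Gradient from a digit curve**
>
> **Input:** $x\in\mathbb B_3$, number of passes $H$, bit-width $q$.
> 1. Set $\kappa=\lfloor(q-\frac12\log d-5)/2\rfloor$, $K=2^\kappa$, $m=\lfloor\sqrt H\rfloor$ and $\Delta=1/(2K^2\sqrt d)$.
> 2. Coordinatewise, let $a_0=\lfloor x/\Delta\rfloor$, and let $a_1,\dots,a_m$ be the first $m$ base-$K$ digits of $x/\Delta-a_0$.
> 3. With $\gamma(t)=\Delta\sum_{j=0}^ma_jt^j$, make passes at $\gamma(0),\dots,\gamma(H-1)$.
> 4. Interpolate the $H$ gradients by a polynomial in $t$ of degree less than $H$. Return its value at $t=1/K$.

**Theorem 1 (Square-root law).** *If $q\ge2\sqrt H\log(2H)+\frac12\log d+7$, then Algorithm 1 gives*
$$B_{\rm uni}(H,q)\ge\frac{\sqrt H+1}{2}\left(q-\tfrac12\log d-7\right)-H\log(2H)-2.\tag{2}$$
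*If $d\ge2H+3$ and $\theta=\frac{d+1}{d-H-1}$, then for every $q\ge1$,*
$$B_{\rm uni}(H,q)\le\theta\,(\sqrt H+1)(q+5\log d+26).\tag{3}$$

*Proof.* See the Appendix.

Here $\theta\le2$, and $\theta\to1$ as $d/H\to\infty$. For large $q$ the two bounds therefore differ by a factor close to two. Convexity is not required, and $f$ may be a mini-batch loss if all passes use the same mini-batch.

The square root has a simple intuition. Reaching the model to $m$ digits takes a curve of degree $m$. The gradient must then be treated as a polynomial of degree about $m$, so the composition has degree about $m^2$. Inequality (3) shows that no other arrangement of passes avoids this cost.

### B. Arbitrary formats

Let $L_n=1+\frac12+\dots+\frac1n$.

**Theorem 2 (Best format).** *For fixed $H$ and $d>2H^2$,*
$$\frac H{L_H}\le\liminf_{q\to\infty}\frac{B_{\rm opt}(H,q)}q\le\limsup_{q\to\infty}\frac{B_{\rm opt}(H,q)}q\le\frac d{d-2H^2}\sum_{n=1}^H\frac1{L_n}.\tag{4}$$
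*Both ends equal $(1+o(1))H/\ln H$ as $H\to\infty$ with $d/H^2\to\infty$.*

*Proof.* See the Appendix.

The format that attains the left side stores each weight as a sum of $H$ scaled integers, with about $q/(kL_H)$ bits in the $k$-th. For a single pass, the uniform format already has the optimal multiplier 1. Over many passes, a change of format is worth a factor of order $\sqrt H/\ln H$.

## IV. Minimizing the Service Delay

We now consider a whole training run with full-batch passes.

**Assumption 2.** $F$ is $\mu$-strongly convex on $\mathbb B_3$ and has a stationary point $w^\star\in\mathbb B_2$.

Fix $N$ and $0<\mu\le1/(24N)$, and number the devices so that $p_1$ is largest. Given an integer $B\ge2$, the task is to output $\hat w\in\mathbb B_2$ with $\|\nabla F(\hat w)\|\le2^{-B}$, with probability at least $1/2$ on every instance. The server holds $\hat w$, which need not be quantized. Let $T^\star$ be the infimum of the worst-case delay (1) over all bit-widths and all methods that solve this task.

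Computing $B$ bits of the gradient in every round would be wasteful. Algorithm 2 computes differences between gradients along a binary tree, and most of these need few bits.

> **Algorithm 2: FL with digit-curve differences**
>
> Set $\alpha=1-\mu/2$ and $w_0=0$. Let $J$ be the least integer with $2\alpha^J\le2^{-B}$. For $j=0,\dots,J-1$:
> 1. If $j=0$, each device uploads $\nabla F_n(0)$ within $\mu\alpha^J/3$. The $p_n$-weighted average is $g_0$. Go to step 5.
> 2. Let $s=s(j)$ be the largest power of two dividing $j$. Set $j'=j-s$, $\delta=4\alpha^{j'}$, $\tau=\mu\alpha^{2s}/(100s)$ and $\Lambda=\max\{1,\tau/\delta\}$.
> 3. Each device uses Algorithm 1 to estimate its gradients at $w_{j'}+\Lambda(w_j-w_{j'})$ and at $w_{j'}$, each within $\tau^2$. It divides their difference by $\Lambda$ and uploads the result within $\tau\delta$.
> 4. The server adds the $p_n$-weighted average of the uploads to $g_{j'}$ and calls the sum $g_j$.
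> 5. Let $w_{j+1}$ be the projection of $w_j-g_j$ onto $\mathbb B_2$.
>
> **Output:** $w_J$.

**Theorem 3 (Minimum service delay).** *Under Assumptions 1 and 2, the following hold with positive constants depending only on $N$, $\mu$ and the coefficients in (1).*

*(a) With $q_n=\lceil C\sqrt{B\log B}+\log d\rceil$, Algorithm 2 solves the task deterministically in $O(B)$ rounds. In total, each device makes $O(B)$ passes and uploads $O(B\log(Bd))$ bits per coordinate.*

*(b) If $B$ is sufficiently large and $d\ge B^2$, every method that solves the task makes, in the worst case, at least*
$$c\left(B+\frac{B^2}{(q_1+\log B)^2}\right)$$
*passes on device 1.*

*Consequently, for large $B$ and $B^2\le d\le2^{\sqrt B}$,*
$$c'B^{3/2}\le T^\star\le C'B^{3/2}\sqrt{\log B}.$$

*Proof.* See the Appendix.

Thus about $\sqrt B$ bits per weight are necessary and sufficient to keep the $O(B)$ pass count of full-precision training. A wider format makes each pass unnecessarily slow, and a narrower one requires too many passes.

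The delay bound depends on keeping the bit-width fixed, as [1] does. If it may vary between rounds, step 3 can use single passes with $O(s+\log d)$ bits, and the delay falls to $O(B\log(Bd))$. Part (b) then still applies to the largest bit-width used.

## V. Related Work

Li et al. [2] proved accuracy floors for stochastic rounding and BinaryConnect. SWALP [3] reaches a squared distance to the optimum that is quadratic in the grid step. Both papers remove the floor for quadratic losses. The recent methods ECO [4] and QAR [5] keep their iterates on the grid and have squared-gradient floors quadratic in the step. These results assume less regularity than ours.

HALP [6] converges linearly with a low-precision inner loop, but it computes full-precision gradients in every outer iteration. Its running time, with cost proportional to bit-width, is quadratic in $B$. Algorithm 2 borrows its idea of rescaling small differences, and combines it with finite differencing and the binary indexing of [7]. Every pass in Algorithm 2 uses low-precision weights.

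Reading digits as polynomial coefficients goes back to Toom–Cook multiplication [8]. Interpolating a function along a curve of encoded inputs underlies Lagrange coded computing and its variants [9]–[11]. Digit splitting is also used for matrix products [12], [13]. A different exchange, between network depth and precision, is studied in [14]. We are not aware of earlier bounds on the number of low-precision passes needed for a high-precision gradient of a general analytic loss.

The entropy chain in the proof of Theorem 2 is the one used for priority encoding and multilevel diversity coding [15], [16]. The new step is to show that every accurate method must contain such a multilevel code. Gaussian priors are a standard tool for adaptive lower bounds [17]. The $\Omega(B)$ term in Theorem 3 is of a classical type [18], and we prove the version we need by matrix conditioning as in [19].

## VI. Conclusion and Future Work

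Additional passes multiply the weight precision by $\Theta(\sqrt H)$ under uniform quantization, and by $(1+o(1))H/\ln H$ under the best format. The first law gives the exponent $3/2$ for the minimum service delay.

We have not closed the factor of two in Theorem 1 or the factor $\sqrt{\log B}$ in Theorem 3. We also do not know whether (3) is attainable when $q\ll\sqrt H\log H$. The additive constants are large, so the results are scaling laws and do not predict performance on 8-bit hardware. A delay model that also prices activations and accumulators is a natural next subject.

## Appendix: Proofs of Theorems 1–3

### A. Additional Notation

Let $\mathcal F_{sc}$ consist of those $f\in\mathcal F$ that are $\frac1{12}$-strongly convex on $\mathbb B_3$ and have a stationary point in $\mathbb B_2$. For $f\in\mathcal F$ and $w\in\mathbb B_3$, Cauchy's estimates on complex lines give
$$\|\nabla^2f(w)\|\le1,\qquad\|\nabla f(w+u)-\nabla f(w)-\nabla^2f(w)u\|\le2\|u\|^2\quad(\|u\|\le\tfrac12).\tag{5}$$

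Put $\ell=8+\frac12\log d$. For $x\in\mathbb B_1$ and finite indexed families $S,Z$ of points, define
$$\rho_x(S)=\operatorname{dist}(x,\operatorname{span}(\mathbf 1,S)),\qquad e_x(S)=\ell+\log\frac1{\rho_x(S)},\qquad\Phi_x(Z)=\min\sum_ie_x(S_i).$$
The minimum is over partitions of $Z$ into nonempty subfamilies $S_i$, and $\Phi_x(\emptyset)=0$. For vectors $(u_i)_{i\in S}$, we write $u_S$ for their exterior product, so $\|u_S\|$ is the volume they span.

We use three published results.

- **Minkowski's second theorem** [20]. For a lattice of rank $k$ and covolume $W$, and a norm whose unit ball has volume $V$, the product of the successive minima is at most $2^kW/V$. For the Euclidean norm it is at most $k^{k/2}W$.
- **Schmidt's theorem** [21]. Let $t$ be a real algebraic number of degree at least $k\ge2$, and let $\eta>0$. There is $c>0$ such that $|P(t)|\ge c\|P\|_\infty^{1-k-\eta}$ for every nonzero integer polynomial $P$ of degree less than $k$. Here $\|P\|_\infty$ is the largest absolute coefficient.
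- **Han's inequality** [22]. For discrete random variables $Z_1,\dots,Z_n,X$, the average of the conditional entropies $\mathbb H(Z_S\mid X)/k$ over subsets $S$ of size $k$ is nonincreasing in $k$.

We also use a standard fact about Gaussian vectors, which follows by induction from rotation invariance. If a standard Gaussian vector is observed through adaptively chosen linear functionals, then, given the observations, its component orthogonal to those functionals is still standard Gaussian.

### B. Key Lemmas

**Lemma 1 (Interpolation along a curve).** *Let $f\in\mathcal F$, $x\in\mathbb B_3$ and $R\ge2H$. Let $\gamma$ be a polynomial curve with real coefficients such that $\|\gamma(t)-x\|\le1$ for all complex $|t|\le R$. Let $I$ be the polynomial of degree less than $H$ that interpolates $\nabla f\circ\gamma$ at $0,\dots,H-1$, and put $\omega(t)=\prod_{i=0}^{H-1}(t-i)$. For $|t|\le R/2$,*
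$$\|I(t)-\nabla f(x)\|\le2|\omega(t)|(2/R)^H+2\|\gamma(t)-x\|.$$

*Proof.* The function $g=\nabla f\circ\gamma$ is holomorphic and bounded by 1 on the disc. Hermite's formula gives
$$g(t)-I(t)=\frac1{2\pi i}\oint_{|z|=R}\frac{\omega(t)\,g(z)}{\omega(z)(z-t)}\,dz.$$
On the contour, $|\omega(z)|\ge(R/2)^H$ and $|z-t|\ge R/2$. This gives the first term. The Schwarz lemma gives $\|\nabla f(x+u)-\nabla f(x)\|\le2\|u\|$ for $\|u\|\le1$, which is the second. ∎

**Lemma 2 (Hidden perturbations).** *Let $d\ge H+2$ and $x\in\mathbb B_1$. Suppose $\Phi_x(Z)\le b$ for every family $Z$ of $H$ points of $\mathcal C$, and put $\epsilon=2^{-b-20}/d$. No method with $H$ passes accomplishes either of the following with probability at least $1/2$ for every $f\in\mathcal F_{sc}$:*

*(i) estimating $\nabla f(x)$ within $\epsilon$;*

*(ii) finding $\hat w\in\mathbb B_2$ with $\|\nabla f(\hat w)\|\le\epsilon$.*

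*Proof.* **A random loss.** Put $\lambda=2^{-\ell}$ and $\sigma_0=\lambda^22^{-b}=16\epsilon$. Let the order-$k$ tensors $G_k$ and the vector $\xi$ have independent standard Gaussian entries. Define
$$\varphi(w)=\sum_{k=2}^{H+1}\lambda^kG_k(w,\dots,w),\qquad f(w)=\tfrac1{20}\|w-x\|^2+\varphi(w)+\langle\sigma_0\xi-\nabla\varphi(x),w\rangle.$$
The Frobenius norm of $G_k$ has mean at most $d^{k/2}$, so
$$\mathbb E\sup_{\mathbb D}\|\nabla\varphi\|\le\sum_{k\ge2}\tfrac k4\,64^{-k}<2\cdot10^{-4}.$$
By Markov's inequality, the event $E=\{\sup_{\mathbb D}\|\nabla\varphi\|\le0.01,\ \|\xi\|\le10\sqrt d\}$ has probability at least $0.97$. On $E$, we have $f\in\mathcal F$, the loss is $0.09$-strongly convex on $\mathbb B_3$, and $\|\nabla f(x)\|\le10\sqrt d\,\sigma_0<0.09$. Hence $f\in\mathcal F_{sc}$ on $E$.

**An unobserved direction.** Condition on the random seed and on all observations, and let $Z$ be the queried family. Take a partition $S_1,\dots,S_m$ attaining $\Phi_x(Z)$. Choose unit vectors $\psi_i\perp S_i$ with $\langle\psi_i,x\rangle=\rho_x(S_i)$, and a unit vector $v$ orthogonal to $x$ and $Z$. Set
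$$h(w)=\lambda^{m+1}\langle v,w\rangle\prod_{i=1}^m\langle\psi_i,w\rangle.$$
At each point of $Z$ two factors vanish, so both $h$ and $\nabla h$ vanish there. Also $h\in\mathcal F$, and
$$\sigma:=\|\nabla h(x)\|=\lambda2^{-\Phi_x(Z)}\ge256\sqrt d\,\sigma_0.$$

Adding $(v\otimes\psi_1\otimes\dots\otimes\psi_m,\ \nabla h(x)/\sigma_0)$ to $(G_{m+1},\xi)$ changes $f$ by exactly $h$. This direction is therefore orthogonal to all observed functionals, and its norm is at most $2\sigma/\sigma_0$. Conditionally, then, $f=f_0+\zeta h$, where $\zeta$ is a Gaussian independent of $f_0$ with standard deviation at least $\sigma_0/(2\sigma)$.

**Conclusion.** Let a point $w$ and a vector $g$ be determined by the seed and the observations, with $\|w-x\|\le128\sqrt d\,\sigma_0$. By (5), $\|\nabla h(w)\|\ge\sigma/2$. Bounding the Gaussian density gives the conditional estimate
$$\Pr\{\|\nabla f(w)-g\|\le\epsilon\}\le\frac{2\epsilon}{\sqrt{2\pi}\,\sigma_0/4}<\frac15.$$
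For (i), take $w=x$ and let $g$ be the estimate. For (ii), success on $E$ implies
$$\|\hat w-x\|\le(\epsilon+10\sqrt d\,\sigma_0)/0.09<128\sqrt d\,\sigma_0,$$
so we may take $w=\hat w$ and $g=0$. In either case, success and $E$ occur together with probability at most $1/5$. A valid method would give at least $0.97/2$. ∎

**Lemma 3 (Minimal families).** *Let $b_0=0$ and $b_1,\dots,b_H\in\mathbb R$. A family $Z'$ of $H$ points with $\Phi_x(Z')>b_H$ contains a subfamily $Z$, of some size $n\ge1$, such that*
$$e_x(S)>b_n-b_{n-|S|}\quad\text{for every nonempty }S\subseteq Z.$$

*Proof.* Take $Z$ of least size $n$ with $\Phi_x(Z)>b_n$. Then $b_n<e_x(S)+\Phi_x(Z\setminus S)\le e_x(S)+b_{n-|S|}$. ∎

**Lemma 4 (A hard model).** *Let $d\ge2H+3$. There is $x\in\mathbb B_1$ with $\operatorname{dist}(x,\mathbb R\mathbf 1)\ge1/2$ such that, for $1\le k\le H+1$ and all linearly independent $a_1,\dots,a_k\in\mathbb Z^d$,*
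$$\operatorname{dist}(x,\operatorname{span}(a_1,\dots,a_k))\ge\left((8\sqrt k)^k\,\|a_1\wedge\dots\wedge a_k\|\right)^{-\theta}.$$

*Proof.* Draw $x$ uniformly from $\mathbb B_1$. It lies within $\rho$ of a fixed $k$-dimensional subspace with probability at most $2^{d/2}\rho^{d-k}$, because a product of two unit balls lies in a ball of radius $\sqrt2$. Summing over dyadic shells gives
$$\sum_{v\in\mathbb Z^d\setminus\{0\}}(8\|v\|)^{-d-1}\le8^{-d-1}\sum_{j\ge0}2^{(j+2)d-j(d+1)}=2^{-d-2}.$$

Call a tuple of $k\le H+1$ independent integer vectors $v_i$ bad if $x$ is within $\prod_i(8\|v_i\|)^{-\theta}$ of their span. Since $\theta(d-k)\ge d+1$, a bad tuple exists with probability at most $2^{d/2}\sum_{k\ge1}2^{-k(d+2)}\le2^{-d/2}$. Also, $\operatorname{dist}(x,\mathbb R\mathbf 1)<1/2$ has probability at most $2^{1-d/2}$. As $d\ge5$, some $x$ avoids both events.

By Minkowski's theorem, the lattice generated by the $a_i$ contains independent vectors $v_1,\dots,v_k$ with $\prod_i\|v_i\|\le k^{k/2}\|a_1\wedge\dots\wedge a_k\|$. This tuple is not bad, which proves the claim. ∎

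**Lemma 5 (Partitioning uniform points).** *For this $x$, every family $Z'$ of $H$ points of $\mathcal U_q$ satisfies $\Phi_x(Z')\le\theta Q(\sqrt H+1)$, where $Q=q+4\log d+16$.*

*Proof.* Suppose not, and apply Lemma 3 with $b_n=\theta Q(\sqrt n+1)$ for $n\ge1$. We obtain a family $Z$ of $n$ points $z_i=o_i\mathbf 1+\Delta_ia_i$ in which every subfamily $S$ of size $k\ge1$ satisfies
$$\rho_x(S)<\epsilon_k:=2^{\ell-(b_n-b_{n-k})}.$$
In particular, $\rho_x(Z)<\epsilon_n\le1/4$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$ and $y=\Pi x$, so $1/2\le\|y\|\le1$. Put $u_i=\Pi z_i/\|\Pi z_i\|$, or $u_i=0$ if $\Pi z_i=0$. Then $\rho_x(S)$ is the distance from $y$ to the span of $(u_i)_{i\in S}$.

**All volumes are small.** We claim that
$$\|y\wedge u_S\|\le\prod_{k=1}^{|S|}4k\epsilon_k.\tag{6}$$
Let $|S|=k$. If $\epsilon_k\le1/4$, write $y=\sum_{i\in S}c_iu_i+v$ with $\|v\|<\epsilon_k$. Some $|c_i|$ is at least $1/(4k)$, so that $u_i$ lies within $4k\epsilon_k$ of the span of $y$ and the other vectors. If $\epsilon_k>1/4$, this holds for every $i$ because $\|u_i\|\le1$. Removing $u_i$ and using induction proves (6).

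Now let $S$ index a basis of the span of all the $u_i$, and put $r=|S|$. Since $\rho_x(Z)<1/4$, we have $r\ge1$, and the projection $\bar y=\sum_{i\in S}c_iu_i$ of $y$ has norm at least $1/4$. Choose $i$ with $|c_i|\ge1/(4r)$. Then
$$|c_i|\,\|u_S\|=\|\bar y\wedge u_{S\setminus i}\|\le\|y\wedge u_{S\setminus i}\|,$$
so (6) gives $\|u_S\|\le(4r)^r\prod_{k<r}\epsilon_k$. Therefore
$$\|\mathbf 1\wedge a_S\|=\sqrt d\,\|u_S\|\prod_{i\in S}\|\Pi a_i\|\le\sqrt d\,(4r2^q\sqrt d)^r\prod_{k<r}\epsilon_k.$$

**Small volume keeps the span away from $x$.** Apply Lemma 4 to $\mathbf 1$ and $(a_i)_{i\in S}$, which form a basis of $\operatorname{span}(\mathbf 1,Z)$. Using $r+1\le\min\{2r,d\}$ and $\theta\ge1$, we get
$$\begin{aligned}b_n<e_x(Z)&\le\theta\Big[(r+1)\log(8\sqrt{r+1})+\tfrac12\log d+r\log(4r2^q\sqrt d)+r\ell-\sum_{k=1}^{r-1}(b_n-b_{n-k})\Big]\\&\le\theta rQ-\sum_{k=1}^{r-1}(b_n-b_{n-k}).\end{aligned}$$
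For $k<r\le n$, we have $b_n-b_{n-k}\ge\theta Qk/(2\sqrt n)$. Dividing by $\theta Q$ and maximizing over real $r$ gives
$$\sqrt n+1<r-\frac{r(r-1)}{4\sqrt n}\le\sqrt n+\frac12+\frac1{16\sqrt n},$$
a contradiction. ∎

**Lemma 6 (Values of integer polynomials).** *Let $t_*=2^{1/H}$, $1\le k\le H$ and $\varepsilon>0$. For all sufficiently large $Y$ and every $|y|\le Y$, there is an integer polynomial $P$ of degree less than $k$ with $\|P\|_\infty\le Y^{1+\varepsilon}$ and $|P(t_*)-y|\le Y^{1-k}$.*

*Proof.* For $k=1$, round $y$. For $k\ge2$, put $A=Y^{1+\varepsilon/2}$ and equip the real polynomials of degree less than $k$ with the norm
$$\nu(P)=\max\{\|P\|_\infty/A,\ A^{k-1}|P(t_*)|\}.$$
Its unit ball has volume at least $2(2k)^{1-k}$. Indeed, the nonconstant coefficients can range over $[-A/(4k),A/(4k)]$, and the constant coefficient then ranges over an interval of length $2A^{1-k}$.

The number $t_*$ has degree $H$. By Schmidt's theorem, the first minimum of the integer lattice is $\Omega(A^{-\eta})$. By Minkowski's theorem, the last minimum is then $O(A^{k\eta})$.

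Expand the constant polynomial $y$ in $k$ independent integer polynomials of norm $O(A^{k\eta})$, and round the expansion coefficients. This gives an integer polynomial $P$ with $\nu(P-y)=O(A^{k\eta})$. Hence $\|P\|_\infty=O(A^{1+k\eta})$ and $|P(t_*)-y|=O(A^{1-k+k\eta})$. Taking $\eta$ small enough in terms of $\varepsilon$ and $k$ proves the lemma. ∎

**Lemma 7 (Unrestricted precision).** *Let $d\ge4(M+1)$ be sufficiently large. Suppose a method with $M$ passes at arbitrary points finds $\hat w$ with $\|\nabla f(\hat w)\|\le2^{-B}$, with probability at least $1/2$ for every $f\in\mathcal F_{sc}$. Then $B\le15M+19$.*

*Proof.* Take $f(w)=\frac12w^\top Aw-\langle y,w\rangle$, with $y$ fixed, $\|y\|=0.1$ and $A=0.1I+G/(10^4\sqrt d)$. Here $G=(W+W^\top)/\sqrt2$, and $W$ has independent standard Gaussian entries. Since $\mathbb E\|G\|\le3\sqrt d$, we have $\|A-0.1I\|\le0.01$ with probability at least $0.97$. On this event $f\in\mathcal F_{sc}$.

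Treat the output as one more query. By orthogonalizing, we may assume that the method observes $Av_1,\dots,Av_{M+1}$ for adaptively chosen orthonormal vectors whose span contains $\hat w$. Put $U_t=\operatorname{span}(Av_1,\dots,Av_t)$ and $\rho_t=\operatorname{dist}(y,U_t)$. Then $\|\nabla f(\hat w)\|\ge\rho_{M+1}$. Computing an area modulo $U_{t-1}$ in two ways gives
$$\rho_t\operatorname{dist}(Av_t,U_{t-1})=\rho_{t-1}\operatorname{dist}(Av_t,U_{t-1}+\mathbb Ry).$$

Given the past, the component of $Gv_t$ orthogonal to $U_{t-1},y,v_1,\dots,v_t$ is standard Gaussian in dimension at least $d-2t\ge d/2$. Its norm is at least $\sqrt d/2$ except with probability $e^{-d/32}$. When this holds and $\|A\|\le1$, we get $\rho_t\ge2^{-15}\rho_{t-1}$. For large $d$, these events and success occur together with positive probability. Hence $2^{-B}\ge0.1\cdot2^{-15(M+1)}$. ∎

### C. Main Results

**Proof of Theorem 1.** The hypothesis gives $\kappa\ge\sqrt H\log(2H)$, so $R=K^{1/m}\ge2H$. For $|t|\le R$,
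$$\|\gamma(t)-x\|\le\Delta\sqrt d\,\big(1+2(K-1)R^m\big)\le1.$$
The queried points thus lie in $\Delta\mathbb Z^d\cap\mathbb B_4$. This set is contained in $\mathcal U_q$, because $8/\Delta+1\le32K^2\sqrt d\le2^q$.

By construction, $2\|\gamma(1/K)-x\|\le K^{-m-2}$ and $|\omega(1/K)|\le H^H/K$. Lemma 1 bounds the error of Algorithm 1 by
$$2(2H)^HK^{-1-H/m}+K^{-m-2}\le3(2H)^HK^{-1-\sqrt H}.\tag{7}$$
This proves (2). Lemmas 2 and 5 give $B_{\rm uni}\le\theta Q(\sqrt H+1)+\log d+20$. Since $\theta(\sqrt H+1)\ge2$, inequality (3) follows. ∎

**Proof of Theorem 2.** Implied constants here may depend on $H$, $d$ and $\varepsilon$, but not on $q$ or the format.

*Achievability.* Fix $0<\varepsilon<1/2$ and put $K=2^{q/((1+2\varepsilon)L_H)}$. We build each coordinate of the curve separately, starting with $r_0$ equal to that coordinate of $x$.

For $k=1,\dots,H$, suppose $|r_{k-1}|\le K^{1-k}$. Apply Lemma 6 with $Y=K^{1/k}$ and $y=YK^{k-1}r_{k-1}$ to obtain $P_k$, and set
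$$\gamma_k=K^{1-k-1/k}P_k,\qquad r_k=r_{k-1}-\gamma_k(t_*).$$
Then $|r_k|\le K^{-k}$. Let this coordinate of $\gamma$ be $\sum_k\gamma_k$, so that $\|\gamma(t_*)-x\|\le\sqrt d\,K^{-H}$.

For $0\le i<H$, the integer $P_k(i)$ has magnitude at most $H^HK^{(1+\varepsilon)/k}$. Every coordinate of every $\gamma(i)$ therefore lies in one set, independent of $x$, of size $O(K^{(1+\varepsilon)L_H})$. This is at most $2^q$ for large $q$.

Put $R=K^{1-2\varepsilon}$. The polynomial $\gamma_1$ is a constant within $1/K$ of $r_0$. For $k\ge2$ and $|t|\le R$,
$$|\gamma_k(t)|\le kK^\varepsilon(R/K)^{k-1}\le kK^{-\varepsilon}.$$
Hence Lemma 1 applies for large $q$ and gives error $O(R^{-H})$ at $t_*$. Letting $\varepsilon\to0$ proves the left side of (4).

*Converse.* Fix $\beta>d/(d-2H^2)$ and put $b_n=\beta q\sum_{i=1}^n1/L_i$. By Lemma 2, it suffices to show that, for large $q$, every format admits an $x\in\mathbb B_1$ with $\Phi_x\le b_H$ on all families of $H$ codewords.

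Suppose a format admits no such $x$. For each $x$, select the first family, in a fixed order, that satisfies the conclusion of Lemma 3. On a set occupying at least $1/H$ of the volume of $\mathbb B_1$, the selected families have a common size $n$. Let $X$ be uniform on that set, and let $Z_1,\dots,Z_n$ be its family.

Put $e_k=b_n-b_{n-k}$. Let $X_0$ be constant, and for $k\ge1$ let $X_k$ be the dyadic cube of side $2^{-\lfloor e_k\rfloor}$ that contains $X$. Then $X_k$ determines $X_{k-1}$. Since $X$ has bounded support and bounded density, $\mathbb H(X_k)=de_k+O(1)$.

If $|S|=k$, then $X$ lies within $2^{\ell-e_k}$ of a subspace of dimension at most $k+1$ determined by $Z_S$. Only $O(2^{(k+1)e_k})$ cubes meet this neighborhood inside $\mathbb B_1$. Thus $\mathbb H(X_k\mid Z_S)\le(k+1)e_k+O(1)$, and
$$\begin{aligned}\mathbb H(Z_S\mid X_{k-1})-\mathbb H(Z_S\mid X_k)&=\mathbb H(X_k\mid X_{k-1})-\mathbb H(X_k\mid X_{k-1},Z_S)\\&\ge d(e_k-e_{k-1})-(k+1)e_k-O(1).\end{aligned}$$

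Let $\phi_k$ be the average of $\mathbb H(Z_S\mid X_{k-1})/k$ over $|S|=k$, and put $\phi_{n+1}=0$. Han's inequality gives
$$\phi_k-\phi_{k+1}\ge\frac{d(e_k-e_{k-1})-(k+1)e_k}k-O(1).$$
Now $\phi_1\le qd$, $e_k-e_{k-1}\ge\beta q/L_n$ and $e_k\le\beta qk$. Summing over $k$ yields $qd\ge\beta q(d-2H^2)-O(1)$, which is false for large $q$.

Finally, $L_n=\ln n+O(1)$ gives the stated asymptotics. ∎

**Proof of Theorem 3(a).** We show by induction that $\|w_j-w^\star\|\le2\alpha^j$. Assume this up to index $j$. For $j\ge1$ it implies $\|w_j-w_{j'}\|\le\delta$, and both points in step 3 lie in $\mathbb B_3$.

Compare a device's result in step 3 with $\nabla F_n(w_j)-\nabla F_n(w_{j'})$. If $\delta\ge\tau$, the error before uploading is at most $2\tau^2\le2\tau\delta$. If $\delta<\tau$, then by (5) it is at most $4\tau^2/\Lambda+2\delta^2\le6\tau\delta$. After uploading and averaging, the error is at most
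$$7\tau\delta=0.28\,\mu\,\alpha^{j+s(j)}/s(j).$$

The vector $g_j$ is $g_0$ plus the increments at the positive indices $i$ in the chain $j,j',(j')',\dots$. These indices have distinct values of $s(i)$, and each satisfies $i+s(i)>j$. Hence
$$\|g_j-\nabla F(w_j)\|\le0.56\mu\alpha^j+\mu\alpha^J/3\le\mu\alpha^j.$$
Since $\mu I\preceq\nabla^2F\preceq I$ on $\mathbb B_2$ and projection is nonexpansive,
$$\|w_{j+1}-w^\star\|\le2(1-\mu)\alpha^j+\mu\alpha^j=2\alpha^{j+1}.$$
Thus $\|\nabla F(w_J)\|\le2^{-B}$, with $J=O(B)$.

It remains to count the cost. Step 3 needs $b=2\log(1/\tau)=O(s)$ bits of accuracy, where $s<J$. Run Algorithm 1 with $H=\lceil2(b+2)/\kappa\rceil^2$. We have $\sqrt H\log(2H)=O((1+B/\kappa)\log B)$, so a large enough $C$ ensures $\kappa\ge2\sqrt H\log(2H)$. The error (7) is then at most $3\cdot2^{-\kappa\sqrt H/2}\le2^{-b}$.

At most $J/s$ rounds have $s(j)=s$. Summing over powers of two, the number of passes per device is
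$$O\Big(\sum_s\frac Js\Big(1+\frac{s^2}{\kappa^2}\Big)\Big)=O(J+J^2/\kappa^2)=O(B).$$
The vector computed in step 3 has norm at most $2\delta$, so uploading it within $\tau\delta$ takes $O(s+\log d)$ bits per coordinate. Step 1 takes $O(B+\log d)$. The total is $O(B\log(Bd))$. ∎

**Proof of Theorem 3(b) and the delay bounds.** Put $d_0=B^2$. Given $f\in\mathcal F_{sc}$ on $\mathbb R^{d_0}$, define
$$F_1(w,w')=\tfrac12f(w)+\tfrac1{48}\|w'\|^2,\qquad F_n=0\quad(n>1),$$
where $w'\in\mathbb R^{d-d_0}$. Since $p_1\ge1/N$, Assumptions 1 and 2 hold. Restricting a point of $\mathcal U_{q_1}$ to its first $d_0$ coordinates keeps it in the uniform format. A method with at most $M\ge1$ passes on device 1 therefore finds, with $M$ passes on $f$, a point where $\|\nabla f\|\le2^{-B'}$, with $B'=B-\log(2N)$.

If $M>d_0/8$, the claim is immediate. Otherwise, Lemmas 2(ii) and 5 give the first inequality below, and Lemma 7 gives the second:
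$$B'\le2(\sqrt M+1)(q_1+10\log B+26),\qquad B'\le15M+19.$$
Together they prove (b).

The worst-case delay is at least $\beta_1^1q_1M$, where $M$ is the worst-case number of passes on device 1. If $q_1\ge\log B$, then (b) gives
$$q_1M\ge c\left(Bq_1+\frac{B^2}{4q_1}\right)\ge cB^{3/2}.$$
If $q_1<\log B$, it gives $M\ge cB^2/(4\log^2B)=\Omega(B^{3/2})$. The upper bound on $T^\star$ follows by inserting (a) into (1) and using $\log d\le\sqrt B$. ∎
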